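# Sharp pointwise Hölder regularity of local generalized projections in finite dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bounkhel recently showed that, in a $p$-uniformly smooth and $q$-uniformly convex space, the local generalized projection $\pi$ of a $V$-primal lower nice function is Hölder continuous of order $1/(q-1)$ for small values of the parameters. Its composition $\Pi=\pi\circ J$ with the duality mapping is then Hölder continuous of order $(p-1)/(q-1)$. We study how far this can be improved at individual points of an $n$-dimensional space. For $(p-1)/(q-1)\le h\le 2/q$, the points where the Hölder exponent of $\Pi$ is at most $h$ form a set of Hausdorff dimension at most
$$n-\max\{1-qh/2,\ p-qh\}.$$
In particular, the exponent is at least $2/q$ almost everywhere. For $n\ge3$ and $q>2$, we construct a norm for which the generalized projection onto a hyperplane attains the bound for every such $h$. If also $p<2$, there is a nonempty open set on which this projection has exponent $2/q$ almost everywhere and is nowhere differentiable.

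**Keywords:** generalized projection; local $V$-Moreau envelope; pointwise Hölder exponent; Hausdorff dimension; uniformly convex and uniformly smooth norms

**Mathematics Subject Classification:** 49J52, 46B20, 28A78

## 1. Introduction

Let $X$ be a $p$-uniformly smooth and $q$-uniformly convex Banach space, $1<p\le2\le q<\infty$, with normalized duality mapping $J$. Put
$$V(\xi,x)=\|\xi\|^2-2\langle\xi,x\rangle+\|x\|^2,\qquad \xi\in X^*,\ x\in X.$$
For a lower semicontinuous function $f$ and $\bar x\in\operatorname{dom}f$, Bounkhel [3] introduced the local $V$-Moreau envelope
$$e^V_{\lambda,\bar x,\rho}f(\xi)=\inf_{x\in\bar x+\rho\mathbb B}\Big[f(x)+\frac1{2\lambda}V(\xi,x)\Big].\tag{1.1}$$
The set of minimizers is the local generalized projection $\pi(\xi)=\pi^{f,\lambda}_{\bar x,\rho}(\xi)$. The main theorem of [3], Theorem 3.3, states that if $f$ is $V$-primal lower nice at $\bar x$, then $\pi$ is single-valued and Hölder continuous of order $1/(q-1)$ near $J\bar x$, for suitably small $\rho$ and $\lambda$.

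To project points of $X$, or to iterate the projection, one uses
$$\Pi=\pi\circ J.$$
For the indicator function $\psi_S$ of a closed convex set and $\rho=\infty$, we write $\pi=\pi_S$, and $\Pi$ is Alber's generalized projection [1]. Since $J$ is Hölder continuous of order $p-1$ on bounded sets [3, Proposition 2.2], the map $\Pi$ is Hölder continuous of order $(p-1)/(q-1)$. Uniform continuity estimates for convex sets go back to [1]. Local single-valuedness for other Bregman distances is studied in [8].

Suppose now that $\dim X=n<\infty$. Both $J$ and $\pi$ are gradients of convex functions, so they are differentiable almost everywhere [2]. More precisely, for $h\le1$, such a gradient has Hölder exponent at most $h$ only on a set of dimension at most $n-1+h$. See Buczolich and Seuret [4], and the covering estimate of Carlier, Delalande and Mérigot [5]. Applied to $J$ and combined with [3], these results give $\Pi$ the exponent $1/(q-1)$ almost everywhere, and the bound $n-1+(q-1)h$ for its exceptional sets. The differentiability of $\pi$ cannot be used directly, because $J$ may map a set of full measure onto a null set.

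The optimal bound is different. Set
$$h_-=\frac{p-1}{q-1},\qquad h_+=\frac2q,\qquad \kappa(h)=\max\Big\{1-\frac{qh}2,\ p-qh\Big\}.\tag{1.2}$$
Theorem 3.1 shows that, for $h\in[h_-,h_+]$, the exponent of $\Pi$ exceeds $h$ outside a set of dimension at most $n-\kappa(h)$. Theorem 3.2, the main result, gives for $n\ge3$ and $q>2$ a single example attaining all these bounds. When $p<2<q$, the two formulas for $\kappa$ meet at the interior point $h=2(p-1)/q$, and the example is nowhere differentiable on an open set. The set onto which we project is a hyperplane, whose metric projection is linear.

**Table 1.** Main notation.

| Symbol | Meaning |
|---|---|
| $\lVert\cdot\rVert$ | Norm of $X$ or $X^*$ |
| $\lvert\cdot\rvert$ | Euclidean norm, or Lebesgue measure of a set |
| $B(x,r)$ | Closed Euclidean ball |
| $h_T(x)$ | Pointwise Hölder exponent of $T$ at $x$ |
| $\dim_H$ | Hausdorff dimension |
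| $p'$ | $p/(p-1)$ |
| $c,C$ | Positive constants that may change between occurrences |

## 2. Preliminaries

We identify $X$ and $X^*$ with $\mathbb R^n$. Thus $J=\nabla N$, where $N=\frac12\|\cdot\|^2$.

**Definition 2.1.** *For a continuous map $T$, let $h_T(x)$ be the supremum of the numbers $h\in[0,1]$ such that $|T(x')-T(x)|=O(|x'-x|^h)$ as $x'\to x$. If this estimate holds with $h=1$, we call $T$ pointwise Lipschitz at $x$.*

For the upper bound we use only the conclusion of [3, Theorem 3.3]:

**(H)** *The map $\pi=\pi^{f,\lambda}_{\bar x,\rho}$ is single-valued and Hölder continuous of order $1/(q-1)$ on an open set $U\subset X^*$.*

Under (H), $\pi$ is a continuous selection of the subdifferential of the convex function
$$k(\xi)=\tfrac12\|\xi\|^2-\lambda e^V_{\lambda,\bar x,\rho}f(\xi)=\sup_{x\in\bar x+\rho\mathbb B}[\langle\xi,x\rangle-\lambda f(x)-N(x)].$$
Hence $\pi=\nabla k$ on $U$.

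In the rest of this section, $B_0\subset B_1\subset B_2$ are distinct concentric closed balls, and $W$ is a closed ball containing $J(B_2)$. We let $P=\nabla k$ be the gradient of any convex function on a neighborhood of $W$, and assume that $P$ is Hölder continuous of order $1/(s-1)$, where $s\ge2$. We shall use both $(P,s)=(\pi,q)$ and $(P,s)=(\mathrm{id},2)$.

The first lemma is a nonlinear form of the stability of gradients of convex functions; compare [6].

**Lemma 2.1.** *Let $\varphi_1,\varphi_2$ be convex functions on $\mathbb R^n$ whose gradients lie in $W$ almost everywhere on $B_2$. Then*
$$\int_{B_1}|P(\nabla\varphi_1)-P(\nabla\varphi_2)|^s\le C\sup_{B_2}|\varphi_1-\varphi_2|,$$
*where $C$ does not depend on $\varphi_1,\varphi_2$.*

*Proof.* Let $\xi,\xi'\in W$ and $d=|P\xi'-P\xi|$. The function $g=k-k(\xi)-\langle P\xi,\cdot-\xi\rangle$ is nonnegative. A short step of length $\tau$ from $\xi'$ in the direction $-\nabla g(\xi')$ gives
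$$0\le g(\xi')-\tau d+C\tau^{s/(s-1)}.$$
Taking $\tau$ to be a small multiple of $d^{s-1}$, we obtain
$$\langle P\xi'-P\xi,\xi'-\xi\rangle\ge g(\xi')\ge c\,d^s.\tag{2.1}$$

Let $\chi\ge0$ be smooth, equal to $1$ on $B_1$, and supported in the interior of $B_2$. Suppose first that $k,\varphi_1,\varphi_2$ are smooth, and put $T_i=P(\nabla\varphi_i)$ and $L=\sup_W|P|$. The divergence of $T_i$ is the trace of a product of two positive semidefinite matrices. It is therefore nonnegative, and
$$\int\chi\,|\operatorname{div}T_i|=-\int\langle\nabla\chi,T_i\rangle\le L\int|\nabla\chi|.$$
Another integration by parts gives
$$\int\chi\,\langle T_1-T_2,\nabla\varphi_1-\nabla\varphi_2\rangle\le4L\sup_{B_2}|\varphi_1-\varphi_2|\int|\nabla\chi|.$$
Mollification and dominated convergence extend this inequality to the general case. Now apply (2.1). ∎

**Lemma 2.2.** *For $\tau,\delta>0$, the set*
$$A(\tau,\delta)=\{x\in B_1:\ V(\xi,x)\le\tau\text{ and }|P\xi-PJx|\ge\delta\text{ for some }\xi\in W\}$$
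*has measure at most $C\tau\delta^{-s}$.*

*Proof.* For a closed set $T\subset\mathbb R^n$, define the convex function
$$\varphi_T(x)=\max\Big\{N(x),\ \sup_{\xi\in W,\ P\xi\in T}\big[\langle\xi,x\rangle-\tfrac12\|\xi\|^2+\tau\big]\Big\}.$$
The bracket equals $N(x)-\frac12V(\xi,x)+\tau$, so $N\le\varphi_T\le N+\tau$. Where $\varphi_T$ is differentiable, its gradient is $Jx$ or a maximizing $\xi$.

Let $A_T$ consist of the points $x\in B_1$ such that $\operatorname{dist}(PJx,T)\ge\delta/2$ and $V(\xi,x)\le\tau$ for some $\xi\in W\cap P^{-1}(T)$. On $A_T$ we have $\varphi_T>N$, so $P(\nabla\varphi_T)\in T$ almost everywhere there. Lemma 2.1 gives $|A_T|\le C\tau\delta^{-s}$.

Cover $P(W)$ by finitely many closed grid cubes of diameter $\delta/4$. Select each independently with probability $1/2$, and let $T$ be the union of the selected cubes. Let $x\in A(\tau,\delta)$, with corresponding $\xi$. At most $C_n$ cubes lie within $\delta/2$ of $PJx$, and none of them contains $P\xi$. Thus $x\in A_T$ with probability at least $2^{-C_n-1}$. Taking the expectation of $|A_T|$ proves the lemma. ∎

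For $P=\mathrm{id}$, the first bound in the next proposition is a form of the covering estimate in [5].

**Proposition 2.1.** *For small $r>0$ and every $\delta>0$, the set*
$$\{x\in B_0:\ \operatorname{diam}PJ(B(x,r))\ge\delta\}$$
*can be covered by at most $Cr^{1-n}\min\{\delta^{-s/2},\,r^{p-1}\delta^{-s}\}$ balls of radius $2r$.*

*Proof.* It suffices to count the points of a $2r$-separated subset. Put $d(x)=\operatorname{diam}J(B(x,r))$. If $d(x)\le\sigma$ and $x',x''\in B(x,r)$, then
$$V(Jx',x'')\le2\langle Jx'-Jx'',x'-x''\rangle\le4\sigma r.$$
If $x$ also belongs to our set, it follows that $B(x,r)\subset A(4\sigma r,\delta/2)$. By Lemma 2.2, at most
$$Cr^{1-n}\sigma\delta^{-s}\tag{2.2}$$
of the separated points satisfy $d(x)\le\sigma$. Since always $d(x)\le Cr^{p-1}$, this gives the second bound.

The same argument with $P=\mathrm{id}$ and $s=2$ shows that at most $Cr^{1-n}/\sigma$ separated points satisfy $\sigma<d(x)\le2\sigma$. Summing over dyadic ranges, at most $Cr^{1-n}/\sigma$ satisfy $d(x)>\sigma$. Add this to (2.2) and take $\sigma=\delta^{s/2}$. ∎

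## 3. Main results

We first prove the improvement that holds in every finite-dimensional space.

**Theorem 3.1.** *Let $X$ be $n$-dimensional, $p$-uniformly smooth and $q$-uniformly convex. Assume (H), and consider $\Pi=\pi\circ J$ on $J^{-1}(U)$.*

*(i) We have $h_\Pi\ge h_-$ everywhere, and*
$$\dim_H\{x:h_\Pi(x)\le h\}\le n-\kappa(h),\qquad h_-\le h\le h_+.$$
*In particular, $h_\Pi\ge2/q$ almost everywhere.*

*(ii) If $q=2$, then $\Pi$ is differentiable almost everywhere. If $p=2$, it is differentiable on a subset of positive measure of every nonempty open subset of $J^{-1}(U)$.*

*Proof.* (i) The first assertion follows by composition. Since $\kappa(h_+)=0$, we may assume $h<h'<h_+$. The set $J^{-1}(U)$ is a countable union of balls $B_0$ to which Section 2 applies with $(P,s)=(\pi,q)$.

If $h_\Pi(x)\le h$, then $\operatorname{diam}\Pi(B(x,r))\ge r^{h'}$ for infinitely many $r=2^{-i}$. For each small $r$, Proposition 2.1 covers the points of $B_0$ with this property by $Cr^{-n+\kappa(h')}$ balls of radius $2r$. The upper limit of these sets has dimension at most $n-\kappa(h')$. Let $h'\downarrow h$. The last assertion follows because $\kappa(h)>0$ for $h<h_+$.

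(ii) If $q=2$, then $\Pi$ is pointwise Lipschitz wherever $J$ is differentiable, and Stepanov's theorem applies.

If $p=2$, then $J$ is a locally Lipschitz homeomorphism and maps null sets to null sets. Given a nonempty open set $O$, let $A$ consist of the points $x\in O$ such that $J$ is differentiable at $x$ and $\pi$ is differentiable at $Jx$. Then $J(A)$ has full measure in $J(O)$, so $|A|>0$. ∎

The next theorem shows that the dimension bound cannot be lowered.

**Theorem 3.2.** *Let $n\ge3$ and $1<p\le2<q<\infty$. There are a $p$-uniformly smooth and $q$-uniformly convex norm on $\mathbb R^n$, a linear hyperplane $S$, a unit vector $\bar x\in S$, and an open neighborhood $\Omega$ of $\bar x$ such that $\Pi=\pi_S\circ J$ has the following properties.*

*(i) For every nonempty open $O\subset\Omega$ and every $h\in[h_-,h_+]$,*
$$\dim_H\{x\in O:h_\Pi(x)=h\}=n-\kappa(h).$$

*(ii) If $p<2$, then $h_\Pi=2/q$ almost everywhere in $\Omega$, and $\Pi$ is pointwise Lipschitz at no point of $\Omega\setminus S$.*

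**Remark 3.1.** The function $\psi_S$ is convex, hence $V$-primal lower nice. The optimality condition $(\xi-J\pi_S\xi)|_S=0$ gives, on bounded sets,
$$\langle\xi-\xi',\pi_S\xi-\pi_S\xi'\rangle=\langle J\pi_S\xi-J\pi_S\xi',\pi_S\xi-\pi_S\xi'\rangle\ge c\|\pi_S\xi-\pi_S\xi'\|^q.$$
Thus $\pi_S$ is Hölder continuous of order $1/(q-1)$ on bounded sets. For all $\lambda,\rho>0$, it agrees with $\pi^{\psi_S,\lambda}_{\bar x,\rho}$ near $J\bar x$. For large $\rho$ the two agree on any given bounded set, so Theorem 3.1 applies to the example.

To prove Theorem 3.2, we construct a convex function $F(y,z)$ for which the level curves of $F_z$ oscillate rapidly. Its graph will determine part of the unit sphere, and $\Pi$ will act by sliding points along these curves to $y=0$. We begin with the measure that assigns a value of $F_z$ to each curve.

Fix a dense sequence $(h_j)$ in $(h_-,h_+]$ that takes the value $h_+$ infinitely often. Stage $j$ has a small parameter $r=r_j$, and we often omit the index $j$. Let $\lfloor a\rfloor_2$ be the largest integer power of $2$ not exceeding $a$. Put
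$$\varepsilon=\frac1{\log(1/r)},\qquad\Lambda=\log\frac1\varepsilon,\qquad\omega=r^{1-\kappa(h_j)},\qquad\delta=\lfloor r^{h_j}\rfloor_2,$$
$$\ell=\begin{cases}\delta,&p<2,\\ \lfloor\delta/\Lambda\rfloor_2,&p=2,\end{cases}\qquad w=\lfloor\ell r/\omega\rfloor_2.$$
We have $1-\kappa(h_j)=\min\{qh_j/2,\ qh_j-p+1\}\in(h_j,1]$. Hence $\omega/\delta$ tends to zero like a positive power of $r$, and $\delta^q\le r^{p-1}\omega$. For small $r$ it follows that
$$r\le\omega,\qquad w\le\ell\le\delta,\qquad\delta^q\le\omega^2,\qquad\delta^{q-1}w^{1-p}\le4\Lambda(\omega/\delta)^p.\tag{3.1}$$

Call the intervals $[i\delta,(i+1)\delta]$, $i\in\mathbb Z$, *cells*. A cell with midpoint $o$ contains the *band* $|t-o|\le\ell/4$ and the two *cores* $|t-(o\pm\ell/8)|\le w/16$. Let $G_j$ be the union of the bands, $K_j$ the union of the cores, and $K_j'$ the union of the open middle halves of the cores. Define the even periodic function
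$$m_j=\Lambda(\omega/\delta)^2\mathbf 1_{G_j}+\Lambda\delta^{q-1}w^{-1}\mathbf 1_{K_j}+\gamma\mathbf 1_{\mathbb R\setminus G_j},$$
where $\gamma$ makes its mean equal to $1$. By (3.1), every interval $I$ contained in a cell satisfies
$$\int_{I\cap G_j}m_j\le\min\big\{2\Lambda\omega^2/\delta,\ 5\Lambda^2(\omega/\delta)^p|I|^{p-1}\big\}.\tag{3.2}$$
For small $r$, we therefore have $1/2\le\gamma\le1+\ell/\delta$ and $m_j\ge\Lambda\delta^{q-2}$.

Let $\nu_0$ be Lebesgue measure and $d\nu_j=m_j\,d\nu_{j-1}$. Take $D_j\ge1$ such that the density of $\nu_j$ lies in $[D_j^{-1},D_j]$. Fix an even smooth function $\chi:\mathbb R\to[0,1]$, supported in $[-1,1]$, with $\chi(0)=1$. We choose the $r_j$ successively, so small that
$$\Lambda_j\ge D_{j-1}+j+\sum_{i<j}\frac{\delta_i}{\omega_i},\qquad\frac{\varepsilon_j\ell_j}{\omega_j}\ge\Lambda_j^2,\qquad j^2\varepsilon_j\Lambda_j^3\le c_02^{-j},\qquad\delta_j\le\frac{r_{j-1}}{16}.\tag{3.3}$$
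Here $r_0=1$, and $c_0>0$ is sufficiently small in terms of $p,q,\chi$. In particular $r_j\le w_j$, so the density of $\nu_{j-1}$ is constant on each cell of stage $j$. Thus $\nu_j$ and $\nu_{j-1}$ give each such cell the same mass. Finally, put
$$\eta_1=\tfrac14,\qquad\eta_{j+1}=\min\{\eta_j/2,\ w_j^{q-1},\ (\omega_j/\delta_j)^p\}.$$

**Lemma 3.1.** *If each $r_j$ is sufficiently small, the measures $\nu_j$ converge to a measure $\nu$ such that, for all $j\ge0$ and all bounded intervals $I$,*
$$\tfrac12\min\{\nu_j(I),\ \eta_{j+1}^{-1}|I|^{q-1}\}\le\nu(I)\le\nu_j(I)+2\eta_{j+1}|I|^{p-1}.\tag{3.4}$$
*The measure $\nu$ is even, $\nu([0,1])=1$, and its restriction to any cell is symmetric about the midpoint of that cell.*

*Proof.* We arrange that
$$\min\{(1-\eta_j)\nu_{j-1}(I),\ \eta_j^{-1}|I|^{q-1}\}\le\nu_j(I)\le\nu_{j-1}(I)+\eta_j|I|^{p-1}.\tag{3.5}$$
Write $D=D_{j-1}$. Only the two end cells of $I$ contribute to $\nu_j(I)-\nu_{j-1}(I)$. By (3.2), this difference is at most
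$$2D\big[(\ell/\delta)\delta^{2-p}+5\Lambda^2(\omega/\delta)^p\big]|I|^{p-1}.$$
The bracket tends to zero with $r$, both for $p<2$ and for $p=2$.

For the lower bound, let $R=2D^2/\eta_j$. If $|I|\ge R\delta$, then
$$\nu_j(I)\ge\nu_{j-1}(I)-2D\delta\ge(1-\eta_j)\nu_{j-1}(I).$$
Otherwise,
$$\nu_j(I)\ge D^{-1}\Lambda\delta^{q-2}|I|\ge D^{-1}\Lambda R^{2-q}|I|^{q-1}.$$
Since $\Lambda\to\infty$ as $r\to0$, (3.5) holds for small $r$.

The primitives of the $\nu_j$ are equicontinuous by (3.5), and they stabilize at every cell endpoint. They therefore converge locally uniformly. Iteration of (3.5) gives (3.4). Finally, the midpoint of a cell of stage $j$ is a center of symmetry of every $m_i$ with $i\ge j$. ∎

From now on, $I=[t,t']\subset[-1,1]$, and $a[I]$ denotes $a(t')-a(t)$. Since $q>2$, (3.4) implies
$$c|I|^{q-1}\le\nu(I)\le C|I|^{p-1},\qquad\frac{\nu(I)}{|I|^{q-1}}\to\infty\ \text{ uniformly as }|I|\to0.\tag{3.6}$$
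Here $c,C$ depend only on $p,q$.

We next define the amplitudes of the oscillations. Let $b_j$ vanish outside $G_j$. On a band with midpoint $o$, put
$$b_j(o\pm\tau)=\pm\varepsilon\min\{\tau,\ \ell/4-\tau\},\qquad0\le\tau\le\ell/4.$$
This function is odd and $\varepsilon$-Lipschitz. It satisfies $|b_j|\le\varepsilon\delta$ everywhere and $|b_j|\ge\varepsilon\ell/16$ on $K_j$. Set $g_j(t)=\int_0^tb_j\,d\nu$.

If $p<2$ and $h_j=h_+$, then $\omega=r$ and $w=\delta$, so $K_j'$ occupies one eighth of each cell. Let $\mathcal N$ be the set of points lying in only finitely many of these particular sets $K'_j$. By the Lebesgue density theorem, $\mathcal N$ is null. Choose symmetric open sets $O_j\supset\mathcal N$ such that
$$|I\cap O_j|\le\varepsilon_j\nu(I)^{1/(q-1)}\quad\text{for every }I.$$
By (3.6), this inequality is automatic for short intervals, and it holds for all others once $|O_j|$ is small enough. If $p=2$, let $O_j=\varnothing$. In both cases define the odd, nondecreasing Lipschitz functions
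$$a_j(t)=\int_0^t\Big(\frac{\varepsilon_j\delta_j}{w_j}\mathbf 1_{K_j}+\mathbf 1_{O_j}\Big)\,d\tau.$$

**Lemma 3.2.** *With $C$ depending only on $p,q$,*
$$a_j[I]\le C\varepsilon\,\nu(I)^{1/(q-1)},\qquad|g_j|\le2\varepsilon\Lambda^2\omega^2,\qquad\frac{|g_j[I]|}{\omega}\le C\varepsilon\Lambda^3\big(|I|\nu(I)\big)^{1/p'}.$$

*Proof.* Put $\theta=|I\cap K_j|/w$. For the first estimate we need $(\delta\theta)^{q-1}\le C\nu(I)$. If $|I|\ge\delta$, then $\delta\theta\le|I|$, and (3.6) applies. Otherwise $\theta\le1$, and
$$\nu_j(I)\ge\delta^{q-1}\theta\ge(\delta\theta)^{q-1},\qquad\eta_{j+1}^{-1}|I|^{q-1}\ge(|I|/w)^{q-1}\ge(\delta\theta)^{q-1}.$$
Now use (3.4).

By symmetry, $b_j$ has $\nu$-integral zero on each band. By (3.2), a band has $\nu$-mass at most $2\Lambda^2\omega^2/\delta$. This proves the second estimate.

For the same reason, $g_j[I]$ is a sum of at most two integrals over intervals $I'\subset I$, each contained in a band. By (3.2) and (3.4),
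$$\nu(I')\le7\Lambda^3(\omega/\delta)^p|I|^{p-1}.$$
Each integral has absolute value at most $\varepsilon\delta\,\nu(I')^{1/p}\nu(I)^{1/p'}$, which gives the third estimate. ∎

The level curves will be the graphs $z=Z(y,t)$, where
$$Z(y,t)=t+\sum_j\chi(jy)a_j(t)+\sum_jb_j(t)\cos(y/\omega_j),\qquad|t|\le1.$$
The function $Z$ is even in $y$ and odd in $t$. For $t\le t'$ and $|y-y'|\le1$,
$$\tfrac12|I|\le Z(y,t')-Z(y,t)\le C\nu(I)^{1/(q-1)},\qquad|Z(y',t)-Z(y,t)|\le C|y'-y|^{2/q}.\tag{3.7}$$
The first pair of inequalities follows from (3.3), (3.6) and Lemma 3.2. The last also uses $\delta\min\{2,|y'-y|/\omega\}\le2|y'-y|^{2/q}$, a consequence of (3.1).

For $|z|<1/2$, the equation $Z(y,t)=z$ thus has a unique solution $t=t(y,z)\in(-1,1)$, which depends continuously on $(y,z)$. Define
$$\zeta(y,z)=Z(0,t(y,z)),\qquad u(t)=\int_0^td\nu.$$
We obtain $F$ by the classical partial conjugation of a concave-convex function [9, Section 33].

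**Lemma 3.3.** *There is an even convex function $F$ on $\mathbb R^2$, with $F(0)=0$, which is $C^1$ on $(-\frac12,\frac12)^2$ and satisfies there*
$$F_z(y,z)=u(t(y,z)),$$
$$|\nabla F(x')-\nabla F(x)|\le C|x'-x|^{p-1},\qquad\langle\nabla F(x')-\nabla F(x),x'-x\rangle\ge c|x'-x|^q.$$

*Proof.* Define $M$ on $\mathbb R\times[-1,1]$, and then $F$, by
$$M(y,u(t))=\int_0^tZ(y,\tau)\,d\nu(\tau)-y^2,\qquad F(y,z)=\max_{|u|\le1}[uz-M(y,u)].$$
By Lemma 3.2 and (3.3), the series for $M$ can be differentiated twice in $y$, and $-3\le M_{yy}\le-1$. Also $M_u(y,u(t))=Z(y,t)$ is strictly increasing in $t$. Hence $F$ is convex and even, and $F(0)=0$. On the square, the maximizer is $u=u(t(y,z))$. The vector $(-M_y(y,u),u)$ is a continuous selection of $\partial F$, so it equals $\nabla F$.

Take $x=(y,z)$ and $x'=(y',z')$, with parameters $t\le t'$ and $u\le u'$. Put $\Sigma=\langle\nabla F(x')-\nabla F(x),x'-x\rangle$. Direct expansion gives
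$$\begin{aligned}
\Sigma={}&\int_I[Z(y,\tau)-Z(y,t)]\,d\nu(\tau)+\int_I[Z(y',t')-Z(y',\tau)]\,d\nu(\tau)\\
&-[M(y',u)-M(y,u)-M_y(y,u)(y'-y)]\\
&-[M(y,u')-M(y',u')-M_y(y',u')(y-y')].
\end{aligned}$$
All four contributions are nonnegative. By (3.7) and $M_{yy}\le-1$,
$$\Sigma\ge\tfrac12|I|\nu(I)+|y'-y|^2.\tag{3.8}$$

Let $d=Z(y,t')-Z(y,t)$. By (3.7), the first integrand is at least $d/2$ on an interval of $\nu$-mass at least $cd^{q-1}$. Thus $\Sigma\ge cd^q$. Since $|z'-z|\le d+C|y'-y|^{2/q}$, we obtain $\Sigma\ge c|x'-x|^q$.

By (3.6), $u'-u=\nu(I)\le C(|I|\nu(I))^{1/p'}$. Lemma 3.2 then gives
$$|M_y(y,u')-M_y(y,u)|\le C\nu(I)+\sum_j\frac{|g_j[I]|}{\omega_j}\le C(|I|\nu(I))^{1/p'}.$$
Together with $|M_{yy}|\le3$, $p'\ge2$ and (3.8), this yields
$$|\nabla F(x')-\nabla F(x)|^{p'}\le C\Sigma\le C|\nabla F(x')-\nabla F(x)|\,|x'-x|.$$
The Hölder estimate follows. ∎

Write points of $\mathbb R^n$ as $(y,z,v,x_n)$, with $v\in\mathbb R^{n-3}$. Let $\vartheta(a)=a^2$ for $|a|\le1$ and $\vartheta(a)=2|a|-1$ otherwise. Choose $\Gamma>0$ so large that $\{\Gamma F\le4\}\subset(-\frac12,\frac12)^2$. Our norm is the one with unit ball
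$$\{\Psi\le3\},\qquad\Psi=\Gamma F(y,z)+|v|^2+\vartheta(x_n).$$
Let $S=\{y=0\}$ and $\bar x=(0,0,0,2)$. Near $\bar x$, the unit sphere is parametrized by
$$\sigma(y,z,v)=\big(y,z,v,\ 2-\tfrac12(\Gamma F(y,z)+|v|^2)\big).$$
The map $(y,z,v,\varrho)\mapsto\varrho\,\sigma(y,z,v)$ is bi-Lipschitz on a sufficiently small open box around $(0,0,0,1)$. Let $\Omega$ be the image of this box.

**Lemma 3.4.** *This norm is $p$-uniformly smooth and $q$-uniformly convex. If the box is small enough, then for $x=\varrho\,\sigma(y,z,v)\in\Omega$,*
$$\frac{\Pi x}{\|\Pi x\|}=\sigma(0,\zeta(y,z),v).\tag{3.9}$$

*Proof.* Let $x,x'$ be unit vectors, $m$ their midpoint, and $d$ the Euclidean distance between their first $n-1$ coordinates. Integrating the last inequality of Lemma 3.3 gives
$$3-\Psi(m)\ge cd^q+\Big[\frac{\vartheta(x_n)+\vartheta(x_n')}2-\vartheta(m_n)\Big].$$
Suppose that the interval between $x_n$ and $x_n'$ meets $[-\frac12,\frac12]$. Then the bracket is at least $c|x_n-x_n'|^2$. This is immediate if the interval has length at most $\frac12$, and follows by compactness otherwise. If the interval misses $[-\frac12,\frac12]$, then $|x_n-x_n'|\le|\vartheta(x_n)-\vartheta(x_n')|\le Cd$. Since $\Psi$ is Lipschitz on the ball, in both cases
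$$1-\|m\|\ge c(3-\Psi(m))\ge c|x-x'|^q.$$

On the unit sphere, $Jx=\nabla\Psi(x)/\langle\nabla\Psi(x),x\rangle$, and the denominator is at least $3$. Thus $J$ is Hölder continuous of order $p-1$ there. For $\|x\|=1$ and $\|e\|\le\frac12$,
$$\|x+e\|+\|x-e\|-2\le\Big\langle J\frac{x+e}{\|x+e\|}-J\frac{x-e}{\|x-e\|},\,e\Big\rangle\le C\|e\|^p.$$
This proves $p$-uniform smoothness.

Finally, let $\hat x=\sigma(0,\zeta(y,z),v)\in S$. At both $\sigma(y,z,v)$ and $\hat x$, the restriction of $\nabla\Psi$ to $S$ is $(\Gamma u(t(y,z)),2v,2)$. Hence $(Jx-J(\alpha\hat x))|_S=0$ for some $\alpha>0$. This is the optimality condition for $\Pi x=\alpha\hat x$. ∎

By (3.9), $\zeta(y,z)$ is a locally Lipschitz function of $\Pi x$. Consequently
$$h_\Pi(x)\le h_\zeta(y,z),\tag{3.10}$$
and $\zeta$ is pointwise Lipschitz at $(y,z)$ whenever $\Pi$ is so at $x$.

It remains to study $\zeta$, for which we use two facts. First, if $y$ stays away from $0$, only finitely many $\chi(jy)$ are nonzero, so $Z(y,\cdot)$ has a uniform Lipschitz constant $L$. Second, (3.3) gives
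$$|Z(y,t)-R_j(y,t)-b_j(t)\cos(y/\omega_j)|\le r_j,\qquad|\partial_yR_j|\le\Lambda_j.\tag{3.11}$$
Here $R_j$ is obtained from $Z$ by deleting the oscillating terms of index at least $j$. Define the open sets
$$E_j=\{(y,z):\ |z|<\tfrac12,\ t(y,z)\in K_j',\ |\sin(y/\omega_j)|>\tfrac12\}.$$

**Lemma 3.5.** *Let $y\ne0$ and $|z|<\frac12$.*

*(a) If $(y,z)\in E_j$ along a subsequence with $h_j\to h$, then $h_\zeta(y,z)\le h$.*

*(b) If $p<2$ and $t(y,z)\notin\mathcal N$, then $h_\zeta(y,z)\le2/q$.*

*Proof.* Put $t=t(y,z)$. In case (b), use the subsequence on which $t\in K_j'$ and $h_j=h_+$, so that $\omega=r$. In either case, one of the points $y'=y\pm r$ satisfies
$$|\cos(y'/\omega)-\cos(y/\omega)|\ge\frac r{4\omega}.$$
Indeed, the difference of the two increments has absolute value $2|\sin(y/\omega)|\sin(r/\omega)$, which suffices when $|\sin(y/\omega)|>\frac12$. Otherwise we are in case (b), and their sum has absolute value $2|\cos(y/\omega)|(1-\cos1)>\frac12$.

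By (3.11) and (3.3), for large $j$,
$$|Z(y',t)-z|\ge\frac{\varepsilon\ell r}{64\omega}-(\Lambda+2)r\ge c\varepsilon w.$$
Thus $t'=t(y',z)$ satisfies $|t'-t|\ge c\varepsilon w/L$. The point $t$ lies at distance at least $w/32$ from the ends of its core, and $Z(0,\cdot)-a_j$ is nondecreasing. Therefore
$$|\zeta(y',z)-\zeta(y,z)|\ge|a_j(t')-a_j(t)|\ge c\varepsilon^2\delta=r_j^{h_j+o(1)}.$$
Since $|y'-y|=r_j$, both assertions follow. ∎

The last lemma uses the standard mass distribution method [7, Chapter 4].

**Lemma 3.6.** *Let $Q_0\subset(-\frac12,\frac12)^2\setminus\{y=0\}$ be a closed dyadic square, and let $h\in[h_-,h_+]$. There is a nonzero measure $\mu$ supported in $Q_0\cap\{h_\zeta\le h\}$ such that, for each $d<2-\kappa(h)$,*
$$\mu(B(x,R))\le C_dR^d\qquad(x\in\mathbb R^2,\ 0<R\le1).$$

*Proof.* Let $L$ be the Lipschitz constant above for $Q_0$, and fix a power of two $A\ge2L$. For large $j$, call the dyadic subsquares of $Q_0$ of side $A\delta_j$ the *$j$-squares*.

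Along a vertical section of a $j$-square $Q$, the parameter $t$ runs through an entire cell. By (3.7), the part of the section on which $t\in K_j'$ has length at least $w/16$. Since $\omega/\delta\to0$, we get
$$|E_j\cap Q|\ge c\delta w.\tag{3.12}$$

Next let $Q\subset Q_0$ be a dyadic square of side $R\le A\delta$, and fix a horizontal section of height $z$. By (3.7) and (3.11), $t$ varies by at most $C\Lambda\delta$ on this section, so it meets at most $C\Lambda$ cores. If $t(y,z)$ lies in the core with midpoint $t_0$, then
$$|Z(y,t_0)-z|\le Lw.$$
On each component of $\{|\sin(y/\omega)|>\frac12\}$, (3.11) shows that $Z(\cdot,t_0)$ is within $r\le w$ of a $C^1$ function whose derivative has absolute value at least $c\varepsilon\ell/\omega$. The last inequality therefore holds on a part of that component of length at most $Cr/\varepsilon$. The section meets at most $C(1+R/\omega)$ components. Hence
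$$|E_j\cap Q|\le\min\{R^2,\ C\Lambda\varepsilon^{-1}Rr(1+R/\omega)\}.\tag{3.13}$$

By (3.12), there is a nonnegative dyadic step function $\phi_j$, compactly supported in $E_j$, with mean $1$ on each $j$-square and
$$\phi_j\le C\delta/w\le C\Lambda\omega/r=C\Lambda r^{-\kappa(h_j)}.$$
Apply (3.13) in the ranges $R\le r$, $r\le R\le\omega$ and $\omega\le R\le A\delta$. As $0\le\kappa(h_j)\le1$, in each range we obtain
$$\int_Q\phi_j\le C\Lambda^2\varepsilon^{-1}R^{2-\kappa(h_j)}.\tag{3.14}$$

Choose $j_1<j_2<\cdots$ with $h_{j_i}\to h$, so sparse that $\phi_{j_1}\cdots\phi_{j_{i-1}}$ is constant on each $j_i$-square and bounded by $\Lambda_{j_i}$. The measures with densities $\phi_{j_1}\cdots\phi_{j_i}$ all have mass $|Q_0|$. Let $\mu$ be a weak limit. It is supported in $\bigcap_iE_{j_i}$, where $h_\zeta\le h$ by Lemma 3.5.

Suppose $A\delta_{j_{i+1}}\le R\le A\delta_{j_i}$. All these measures from the $i$th onward give the same mass to a dyadic square of side $R$. By (3.14), this mass is at most
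$$C\Lambda_{j_i}^3\varepsilon_{j_i}^{-1}R^{2-\kappa(h_{j_i})}\le R^{2-\kappa(h)-o(1)},$$
because $R\le Ar_{j_i}^{h_-}$. The bound for balls follows. ∎

*Proof of Theorem 3.2.* The norm has the required power types by Lemma 3.4.

(i) In the coordinates $(y,z,v,\varrho)$, the set $O$ contains the product of a square $Q_0$ as in Lemma 3.6 and an $(n-2)$-dimensional box. Transfer the product of $\mu$ and Lebesgue measure to $O$. The resulting nonzero measure vanishes on every set of dimension less than $n-\kappa(h)$. By (3.10), it is carried by $\{h_\Pi\le h\}$.

Since $\kappa$ is strictly decreasing, Theorem 3.1 shows that this measure vanishes on $\{h_\Pi\le h'\}$ for every $h'<h$. It is therefore carried by $\{x\in O:h_\Pi(x)=h\}$, and this set has dimension at least $n-\kappa(h)$. Theorem 3.1 gives the reverse inequality.

(ii) Fix $y\ne0$ and put $t=t(y,z)$. If $t\notin\mathcal N$, then $h_\zeta(y,z)\le2/q<1$ by Lemma 3.5. This applies to almost every $z$, since $\mathcal N$ is null and $Z(y,\cdot)$ is Lipschitz. Fubini's theorem, (3.10) and Theorem 3.1 give $h_\Pi=2/q$ almost everywhere in $\Omega$.

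If $t\in\mathcal N$, then $t$ belongs to every open set $O_j$, so the difference quotients of $Z(0,\cdot)$ at $t$ tend to $+\infty$. Since $Z(y,\cdot)$ is Lipschitz, $\zeta(y,\cdot)$ is not pointwise Lipschitz at $z$. In both cases $\Pi$ fails to be pointwise Lipschitz at the corresponding points of $\Omega\setminus S$. ∎

## 4. Conclusions

For $p$-uniformly smooth and $q$-uniformly convex spaces of finite dimension $n\ge3$, Theorems 3.1 and 3.2 have the following consequences.

- If $q>2$, the largest possible dimension of $\{h_\Pi\le h\}$ is exactly $n-\kappa(h)$, for each $h\in[h_-,h_+]$. One norm and one hyperplane attain all these values.
- In that example, the exponent $1/(q-1)$ of [3, Theorem 3.3] cannot be increased on any nonempty open subset of $J(\Omega)$, since the points with $h_\Pi=h_-$ are dense in $\Omega$.
- The exponent of $\Pi$ is always at least $2/q$ almost everywhere, and this is optimal when $p<2<q$.
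- Hypothesis (H) guarantees a dense set of points of differentiability of $\Pi$, for all norms with the given power types, if and only if $p=2$ or $q=2$.

For $p=2<q$, our example has exponent $2/q$ on a set of full dimension, but we have not shown that such a set can have positive measure. The construction also does not cover $n=2$.

## References

1. Y. I. Alber, Metric and generalized projection operators in Banach spaces: properties and applications, in: *Theory and applications of nonlinear operators of accretive and monotone type*, New York: Dekker, 1996, 15–50.
2. G. Alberti, L. Ambrosio, A geometrical approach to monotone functions in $\mathbb R^n$, *Math. Z.*, **230** (1999), 259–316.
3. M. Bounkhel, Local $V$-Moreau envelope of nonconvex functions, *AIMS Mathematics*, **11** (2026), 21012–21035.
4. Z. Buczolich, S. Seuret, Multifractal properties of typical convex functions, *Monatsh. Math.*, **187** (2018), 59–78.
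5. G. Carlier, A. Delalande, Q. Mérigot, Quantitative stability of the pushforward operation by an optimal transport map, *Found. Comput. Math.*, **25** (2025).
6. F. Chazal, D. Cohen-Steiner, Q. Mérigot, Boundary measures for geometric inference, *Found. Comput. Math.*, **10** (2010), 221–240.
7. K. Falconer, *Fractal geometry: mathematical foundations and applications*, 3rd ed., Chichester: Wiley, 2014.
8. E. Laude, P. Ochs, D. Cremers, Bregman proximal mappings and Bregman–Moreau envelopes under relative prox-regularity, *J. Optim. Theory Appl.*, **184** (2020), 724–761.
9. R. T. Rockafellar, *Convex analysis*, Princeton: Princeton University Press, 1970.
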